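# On the distance bias of BFS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Breadth First Search (BFS) is the usual way to collect a piece of a large network in order to measure its path lengths and diameter. The degree bias of BFS in random graphs is known, but its effect on these non-local properties has remained open.

In this paper, we determine the distances inside a BFS sample that covers a fraction $f$ of a random graph $RG(p_k)$ whose degrees have finite variance. Typical and average distances exceed the true typical distance by an explicit factor $\Lambda(f)\in[1,2)$. So does the diameter, when all degrees are at least three. As $f\to0$, this factor tends to $2$ if the degrees have a finite third moment, and to $2/(5-\tau)$ for power laws with exponent $3<\tau<4$. Next, we show that for bounded degrees no sampling technique avoids the doubling, even with full knowledge of the graph. Finally, we show how to recover the true typical distance.

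## I. Introduction

Much of what is known about the Web and about online social networks comes from partial crawls. Local properties, such as the degree distribution, can be estimated by random walks. Non-local properties, such as the average path length and the diameter, call for a connected piece of the graph. BFS is the standard way to obtain one [3], [4].

Kurant, Markopoulou and Thiran [1] calculated the degree bias of BFS in the random graph $RG(p_k)$. They recommended random walks for local properties, which leaves non-local properties as the main reason to use BFS. They warned that these may be biased too, noting that larger degrees tend to give a smaller diameter. In [2], they named the estimation of non-local properties as their main future direction.

The difficulty is that a BFS sample is not itself a random graph with given degrees. Whether a node is sampled depends on paths that lead all the way back to the seed.

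Our main result is a formula for the *stretch*, the ratio between typical distances in the sample and in the whole graph. We obtain it by reducing the event that a path lies in the sample to a solvable problem of covering a line by random intervals. We accompany it with a lower bound that holds simultaneously for all small sets of nodes. For bounded degrees, it shows that small BFS samples have asymptotically the shortest possible distances. Table I gives an overview.

**Table I. Overview of results.** The graph has $n\to\infty$ nodes, and $0<a<1$.

| Sample | Degrees | Stretch |
|---|---|---|
| BFS, $fn$ nodes | finite variance | $\Lambda(f)$, Eq. (4) |
| BFS, $f\to0$ | finite third moment | tends to $2$ |
| BFS, $f\to0$ | $p_k\asymp k^{-\tau}$, $3<\tau<4$ | tends to $2/(5-\tau)$ |
| BFS, $n^a$ nodes | bounded | $2a$ |
| any $n^a$ nodes | bounded | at least $2a$ |
| any $fn$ nodes, $f\to0$ | bounded | at least $2-o(1)$ |

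*Scope.* Our results concern static graphs drawn from $RG(p_k)$. They give the leading term of the distances, which is of order $\log n$.

Section II discusses related work. Sections III and IV define the sample and the graph model. Section V analyzes the distance bias, with BFS in Section V.B and arbitrary samples in Section V.C. Section VI corrects for the bias, and Section VII concludes.

## II. Related Work

*Bias of crawls.* The effect of sampling on path lengths was studied experimentally in [5], [6]. Analytical results concern degrees and node averages [1], [2], or edge density [7]. We know of no earlier calculation of distances in a BFS sample of linear size.

*Analyzing BFS.* We use the random stub indices introduced by Kim [8] and applied to BFS in [9] and [1]. The associated count of matched stubs is as in Janson and Luczak [10]. We add to this technique a version with edges fixed in advance, which lets us follow a whole path through the search.

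*Distances in random graphs.* Typical distances in $RG(p_k)$ were found in [11] (see also [12]), and the diameter in [13]. Multipartite versions are treated in [14]. These results concern the full graph and serve as our baseline.

*Random coverings.* The points missed by independent random intervals form a renewal set [15]. Lemma 2 adapts the discrete form of this observation [16].

*Small subgraphs.* In a regular tree, two typical nodes of a ball are joined through a point near its center, so a factor of two is natural for samples without cycles. A related square root of the branching rate appears in bounds on small subgraphs of near-Ramanujan graphs [17], [18], and in the growth of unimodular trees [19]. Theorem 2 is in this spirit. Its proof uses no spectral information and handles irregular degrees.

## III. BFS and the sampled graph

Each edge of a multigraph $G$ consists of two *stubs*, one at each end. We run BFS at the stub level, as in [1]. A first-in first-out queue initially holds the stubs of the seed $o$. At each step we pop a stub $a$ and find its partner $b$.

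- If the owner of $b$ is new, it is *discovered* and becomes a child of the owner of $a$. Its other stubs join the queue in a fixed order.
- Otherwise, $b$ is deleted from the queue.

The sample $S$ consists of the first $m$ discovered nodes. A crawler that downloads their neighbor lists obtains the induced subgraph $G[S]$. We write $d_S$ for distance in $G[S]$, and $B(v,r)$ for the ball of radius $r$ around $v$ in $G$. If $H$ is the depth of the last sampled node, then

$$B(o,H-1)\subseteq S\subseteq B(o,H),\qquad d_S\le 2H. \tag{1}$$

## IV. Graph model $RG(p_k)$

For each $n$ we are given $n$ positive degrees $k_v$, with even sum $N$ and empirical distribution $p^{(n)}_k$. The graph $G$ is obtained by matching the $N$ stubs uniformly at random. The seed is an independent uniform node. We assume that $p^{(n)}_k\to p_k$, that $\langle k^2\rangle=\sum_k k^2p_k<\infty$, and that

$$\nu=\frac{\langle k(k-1)\rangle}{\langle k\rangle}>1,\qquad \sum_{k\ge j}p^{(n)}_k\le C\sum_{k\ge j}p_k\quad\text{for all } j,n. \tag{2}$$

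The second condition excludes hubs that $p_k$ does not account for. It implies that $\sum_k k^2|p_k^{(n)}-p_k|\to0$, and that the squared degrees of any $o(n)$ nodes sum to $o(n)$.

For $x\in[0,1]$, define

$$\psi(x)=1-\sum_{k\ge1}\frac{kp_k}{\langle k\rangle}(1-x)^{k-1},\qquad 
\varphi(x)=1-\sum_{k\ge2}\frac{k(k-1)p_k}{\nu\langle k\rangle}(1-x)^{k-2}.$$

Both functions are increasing and concave, and vanish at $0$. Moreover, $\psi'(0)=\nu$ and $\varphi(x)\ge\varphi(1)x$, with $\varphi(1)>0$. Let $t_{\max}\in(0,1]$ be the positive fixed point of $\psi$, and put $f_{\max}=1-\sum_kp_k(1-t_{\max})^k$. We write $\nu_n,\psi_n,\varphi_n$ when $p^{(n)}_k$ replaces $p_k$.

An event holds *with high probability* (whp) if its probability tends to $1$. It holds *with overwhelming probability* (wop) if it fails with probability $O(n^{-A})$ for every $A$. A graph has *typical distance* $x_n$ if, for every $\eta>0$, whp all but a fraction $\eta$ of its pairs of nodes are at distance $(1\pm\eta)x_n$. Paths have distinct nodes.

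## V. Analyzing the Distance Bias

### A. The full graph (baseline)

We use two published facts [12, Chs. 4 and 7]. Whp the largest component of $G$, called the giant, has $(f_{\max}+o(1))n$ nodes, and every other component has $o(n)$ nodes. The typical distance in the giant is $\log_\nu n$.

We also use the usual *path count*. Condition on any $o(n)$ edges. The expected number of paths of length $r=O(\log n)$ that start with a given unmatched stub and use none of those edges is at most $(\nu+o(1))^r$. Indeed, each interior node offers $k(k-1)$ ordered pairs of stubs, and each edge is present with conditional probability $(1+o(1))/N$.

### B. BFS samples (Main Result)

#### 1) The stretch

Fix $0<f<f_{\max}$ and $m=\lfloor fn\rfloor$. As in [1], define $t\in(0,t_{\max})$ by $f=1-\sum_kp_k(1-t)^k$. Put

$$t_0=t,\qquad t_{r+1}=\psi^{-1}(t_r),\qquad b_r=\varphi(t_r).$$

Concavity gives $t\nu^{-r}\le t_r\le t\lambda^{-r}$, where $\lambda=\psi(t)/t>1$. Define

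$$F(z)=\sum_{\ell\ge1}z^\ell\, b_{\lfloor \ell/2\rfloor}\prod_{j=1}^{\ell-1}\bigl(1-b_{\lfloor j/2\rfloor}\bigr), \tag{3}$$

$$\zeta=\sup\{z\ge0:F(z)\le1\},\qquad \kappa=\frac{\nu}{\zeta},\qquad \Lambda(f)=\frac{\ln\nu}{\ln\kappa}. \tag{4}$$

**Theorem 1.** *We have $\sqrt\nu<\kappa\le\nu$. Conditionally on the seed lying in the giant, the typical distance in $G[S]$ is*

$$\log_\kappa n=\Lambda(f)\,\log_\nu n .$$

*The average distance in $G[S]$, divided by $\log_\kappa n$, tends to $1$ in probability. If all degrees are at least three, the same holds for the diameter of $G[S]$.*

The idea is as follows. On a suitable clock, BFS stops at time $t$, and the children of a node found at time $s$ are found at time $\psi(s)$. If BFS enters a path from the side before time $t_r$, it can still spread $r$ steps along it in both directions. The path lies in $S$ when these intervals cover it.

#### 2) BFS with edges fixed in advance

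Fix the seed and condition on a set $P$ of $o(n)$ edges. Call the stubs outside $P$ *free*, and give them independent uniform *indices* in $[0,1]$. When BFS pops a free stub, match it to the other unmatched free stub of smallest index. The *clock* shows the index of the last partner so chosen, and starts at $0$.

Given the past, the indices of the unmatched free stubs are independent and uniform above the clock. Each partner is therefore uniform, as it should be.

We stop when $S$ is complete, at clock $\theta_{\rm end}$, and match the remaining stubs uniformly. For $v\in S$, let $\theta(v)$ be the clock just after $v$ is discovered. For $v\notin S$, put $\theta(v)=\theta_{\rm end}$. The clock cannot pass the index of a stub whose owner is undiscovered, so

$$\theta(v)\le\text{the index of every free stub of }v. \tag{5}$$

**Lemma 1.** *Fix $\varepsilon,\delta\in(0,1)$. Wop, either BFS dies out before finding $m$ nodes, or all of the following hold.*

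*(a) $|\theta_{\rm end}-t|\le\varepsilon$. For every $s\ge n^{\delta-1}$, at most $2Ns+|P|+1$ nodes of $S$ have $\theta\le s$.*

*(b) $\theta(w)\le\psi(\theta(v))+\varepsilon$ whenever $v$ and $w$ are adjacent.*

*(c) $\theta(w)\ge(1-\varepsilon)\psi(\theta(v))$ whenever $w\in S$ is a child of $v$ and $\theta(v)\ge n^{\delta-1}$.*

*This is uniform over seeds and over sets $P$ obeying a given bound $|P|=o(n)$.*

*Proof.* Fix $T\in(t,t_{\max})$ and a small $\gamma>0$. The counts below are monotone in their arguments. It therefore suffices to apply Chernoff bounds on a fine geometric grid.

At clock $s$, the discovered nodes are those with a free stub of index at most $s$, together with at most $|P|+1$ others. This gives (a), and we may assume that $\theta_{\rm end}\le T$.

For $s\le s'$, let $X(s,s')$ count the free stubs that have index at most $s'$, or share their node with another free stub of index at most $s$. A node of degree $k$ that does not touch $P$ contributes an independent term with mean

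$$k\bigl(1-(1-s')(1-s)^{k-1}\bigr)\le k^2s'.$$

For a large constant $D$, the nodes that touch $P$ or have degree above $D$ satisfy $\sum k_v^2\le\gamma N/4$. The other nodes contribute bounded terms. Hence wop, for $n^{\delta-1}/2\le s\le s'\le T$,

$$-\gamma s'\le X(s,s')/N-s'-(1-s')\psi(s)\le\gamma. \tag{6}$$

Let $Y(s')$ be the number of matched free stubs at clock $s'$. At the $i$th matching of free stubs, $-\ln(1-\text{clock})$ grows by an independent exponential variable of rate $N-2|P|-2i+1$. Summing these variables shows that wop, for all clock values $s'$ in the same range,

$$|Y(s')/N-s'-(1-s')s'|\le\gamma s'. \tag{7}$$

Now put $s=\theta(v)$ and $s'=\theta(w)$.

For (c), consider the moment when $w$ is discovered. All stubs of nodes discovered before $v$ are matched. So are all free stubs of index at most $s'$. Thus $Y(s')\ge X(s'',s')$ for every $s''<s$. By (6) and (7), $(1-s')(s'-\psi(s))\ge-2\gamma s'$. This gives (c) if $\gamma$ is small.

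For (b), suppose that $s'>\psi(s)+\varepsilon$. Then $s'>s$, so $v\in S$ and $w$ is discovered after $v$ or never. Consider the moment when $w$ is discovered or the search stops. No stub of a node later than $v$ has been popped. Every matched free stub is therefore counted by $X(s,s')$, unless its owner is the seed or touches $P$. Thus $Y(s')\le X(s,s')+o(n)$. Raising $s$ to $n^{\delta-1}$ if necessary, we get $(1-s')(s'-\psi(s))\le3\gamma$. This is a contradiction for small $\gamma$. ∎

#### 3) A covering problem

Let $1>b_0\ge b_1\ge\cdots$ be any sequence that tends to $0$, with $b_0>0$. Define $F$ and $\zeta$ by (3) and (4). Let $R_j\ge-1$ be independent integers with $\mathbb P(R_j\ge r)=b_r$ for $r\ge0$.

Let $c_\ell$ be the probability that the intervals $[j-R_j,j+R_j]$, $1\le j\le\ell$, cover $\{1,\dots,\ell\}$. An interval with $R_j=-1$ is empty. Independence gives $c_{\ell+\ell'}\ge c_\ell c_{\ell'}$.

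**Lemma 2.** *We have $\zeta\ge1$ and $c_\ell^{1/\ell}\to1/\zeta$. If $z>1$ and $F(z)\le1$, then $c_\ell\le z^{1-\ell}/(z-1)$.*

*Proof.* Put $a_r=1-b_r$. Declare each interval $[j-r,j+r]$, with $j\in\mathbb Z$ and $r\ge0$, present independently with probability $1-a_r/a_{r+1}$. The largest radius present at a given center has the law of $R_j$. So does the largest radius present at a given *left endpoint*.

First use only the intervals that start at $1$ or later. They miss site $\ell$ with probability

$$u_\ell=\prod_{j=1}^{\ell}a_{\lfloor j/2\rfloor}.$$

Thus $F(z)=\sum_\ell(u_{\ell-1}-u_\ell)z^\ell$. In particular, $F(1)=1-u_\infty\le1$ and $\zeta\ge1$.

Let $e_\ell$ be the probability that these intervals cover $\{1,\dots,\ell\}$, with $e_0=u_0=1$. Splitting according to the last missed site gives $\sum_{j=0}^\ell u_je_{\ell-j}=1$. Hence

$$e_\ell=\sum_{j=1}^{\ell}(u_{j-1}-u_j)\,e_{\ell-j},\qquad \sum_{\ell\ge0} e_\ell z^\ell=\sum_{i\ge0}F(z)^i. \tag{8}$$

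Suppose that $z>1$ and $F(z)\le1$. Then $e_\ell\le z^{-\ell}$ by induction. Also $u_\infty>0$ and $\sum_ie_i=1/u_\infty$. Now use all intervals, and split again according to the last missed site in $\{1,\dots,\ell\}$. We obtain

$$c_\ell\le1-u_\infty\sum_{i<\ell}e_i=u_\infty\sum_{i\ge\ell}e_i\le \frac{z^{1-\ell}}{z-1}.$$

The limit $c=\lim c_\ell^{1/\ell}=\sup c_\ell^{1/\ell}$ exists by supermultiplicativity. The last bound gives $c\le1/\zeta$, which is trivial if $\zeta=1$.

Conversely, if the intervals starting in $[1,\ell]$ cover it, their union is $[1,j]$ for some $j\ge\ell$, and their centers lie in $[1,j]$. So $e_\ell\le\sum_{j\ge\ell}c_j$. If $c<1/\zeta$, the series in (8) would converge at some $z>\zeta$, which is impossible. ∎

Return to $b_r=\varphi(t_r)\ge\varphi(1)t\nu^{-r}$. If $u_\infty=0$, then $\zeta=1$. Otherwise $F(\sqrt\nu)=\infty$, and monotone convergence gives $\zeta<\sqrt\nu$. This proves that $\sqrt\nu<\kappa\le\nu$.

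#### 4) There are no shorter paths

**Lemma 3.** *Fix $\eta\in(0,1)$ and put $\ell_0=(1-\eta)\log_\kappa n$. Whp only $o(n^2)$ pairs in $S$ have $d_S\le\ell_0$.*

*Proof.* Since $\kappa>\sqrt\nu$, we can choose $\delta>0$ with $2(1-4\delta)\log_\nu n>\log_\kappa n$. Let $A$ consist of the first $\lceil n^{2\delta}\rceil$ discovered nodes.

*Paths that meet $A$.* Take $P=\emptyset$. Whp every node of $A$ except the seed has a stub of index at most $2n^{2\delta-1}$. The expected total degree of all such nodes and the seed is $O(n^{2\delta})$. So whp $A$ has at most $n^{3\delta}$ stubs.

Condition on the search up to the completion of $A$. By the path count, whp only $o(n)$ nodes lie within distance $(1-4\delta)\log_\nu n$ of $A$. Every path of length at most $\ell_0$ that meets $A$ has an end among those nodes.

*Paths that avoid $A$.* For small $\varepsilon>0$, put $\psi_\varepsilon=(1-\varepsilon)\psi$ and $t^\varepsilon_r=\psi_\varepsilon^{-r}(t+\varepsilon)$. This sequence decreases geometrically to $0$.

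Fix a possible path $v_1,\dots,v_\ell$, including its stubs, with $2\le\ell\le\ell_0+1$. Let $P$ be its set of edges. Let $\sigma_j$ be the smallest index of a free stub of $v_j$, or $\infty$ if there is none.

Suppose that the path lies in $S\setminus A$ and the conclusions of Lemma 1 hold. By (a), all its nodes have $n^{\delta-1}\le\theta\le t+\varepsilon$. From $v_i$, follow parent edges for as long as they belong to $P$. We end at a node $v_j$ that was discovered through a free stub. By (c), $\sigma_j\le t^\varepsilon_{|i-j|}$. Thus the intervals with radii

$$R_j=\max\{r\ge0:\sigma_j\le t^\varepsilon_r\},\qquad \max\emptyset=-1,$$

cover the path.

Now sum over all possible paths. Each is present with probability $(1+o(1))N^{1-\ell}$. An end offers $k$ choices of stubs, and an interior node offers $k(k-1)$. Dropping the requirement that the nodes be distinct, we bound the expected number of paths in $S\setminus A$ by

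$$(1+o(1))\,N\nu_n^{\ell-2}\,\mathbb P(\text{cover})+o(1). \tag{9}$$

Here the radii are independent, with tails $\varphi_n(t_r^\varepsilon)$ in the interior and $\psi_n(t^\varepsilon_r)$ at the ends. The last term accounts for the failure of Lemma 1. Covering is an increasing event and $\psi_n\le C\varphi_n$. We may therefore give the ends the interior law, at the cost of a constant factor.

If $\zeta=1$, put $z=1$ and bound the probability in (9) by $1$. Otherwise take $1<z<z'<\zeta$. We claim that the series (3), formed with the tails $\varphi_n(t^\varepsilon_r)$, is below $1$ at $z$ when $\varepsilon$ is small and $n$ is large. Its terms converge to those of $F(z)<1$, so it suffices to dominate them.

Since $\psi'(0)=\nu$, there is an $r_0$ such that $\psi_\varepsilon(x)\ge(\nu z/z')x$ for all $x\le2t_{r_0}$ and all small $\varepsilon$. Also $t_r\ge t_{r_0}\nu^{r_0-r}$ for $r\ge r_0$. Hence $t^\varepsilon_r\le2(z'/z)^rt_r$ for $r\ge r_0$ and small $\varepsilon$. Condition (2) gives $\varphi_n\le C\varphi$, so by concavity

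$$\varphi_n(t^\varepsilon_r)\le C'(z'/z)^r\,b_r .$$

Finally, $F(z')\le1$ and $u_\infty>0$ imply $\sum_rb_r(z')^{2r}<\infty$. This proves the claim.

By Lemma 2, (9) is $O(n(\nu_n/z)^\ell)$. For $z$ close enough to $\zeta$, the sum over $\ell\le\ell_0+1$ is $o(n^2)$. Markov's inequality completes the proof. ∎

#### 5) Constructing short paths

Put $K=\lceil\ln^2n\rceil$ and $\rho=\lceil\sqrt{\ln n}\rceil$. Call a node $w$ *wide* if the queue of a BFS from $w$ reaches $K$ stubs before any stub at distance $\rho$ is popped. Deciding this reveals $O(K\rho)$ edges. If $w$ is not wide, then fewer than $K$ nodes lie at distance exactly $\rho+1$ from it.

**Lemma 4.** *Fix $\kappa_1\in(\sqrt\nu,\kappa)$. Wop, if BFS finds $m$ nodes, then all wide nodes $w,w'$ with $B(w,\rho)\cup B(w',\rho)\subseteq S$ satisfy*

$$d_S(w,w')\le\log_{\kappa_1}n+O(\rho).$$

*Proof.* We reveal many paths from $w$ and $w'$ without consulting any index. The inequality $\kappa_1>\sqrt\nu$ will keep the revealed set $P$ of size $o(n)$. We then use the indices to certify that one of the paths lies in $S$.

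*Step 1: blocks.* Let $\varepsilon,L,D$ be constants, chosen below. Call a degree $k$ *usable* if $k\le D$ and $p_k>0$. A *block* is a random tree with $L$ levels, hanging from a stub. Each vertex independently receives the degree $k$ of the owner of a uniform stub. It has $k-1$ outgoing stubs if $k$ is usable, and none otherwise.

At levels $1,\dots,L-1$, each outgoing stub leads to a vertex of the next level. The outgoing stubs at level $L$ are *exits*. Each exit has an independent uniform index, and is independently *marked* with probability $\varepsilon$.

We assign values to outgoing stubs. An unmarked exit has its index as value, and a marked exit has value $\infty$. A stub leading to a vertex $x$ has value $\psi(y)$, where $y$ is the smallest value of an outgoing stub of $x$. Here $\min\emptyset=\infty$ and $\psi(\infty)=\infty$.

Consider a marked exit and the path $x_1,\dots,x_L$ that leaves the block through it. Let $\sigma_j$ be the smallest value of an outgoing stub of $x_j$ not used by this path. The exit is *good* if

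$$\text{for every } i \text{ there is a } j \text{ with }\ \psi^{|i-j|}(\sigma_j)\le(1-\varepsilon)t. \tag{10}$$

We claim that the constants can be chosen so that the mean number of good exits converges to some $\mu>\kappa_1^L$.

First use the limiting degree law, with $D=\infty$. Every value is at most $x$ with probability at least $(1-\varepsilon)x$, for $x\le t_{\max}$. This holds at the exits. It passes up one level because $\psi((1-\varepsilon)x)\ge(1-\varepsilon)\psi(x)$.

Summing over paths to the exits gives a factor $\nu^L$, and weights each degree on the path in proportion to $k(k-1)p_k$. The $\sigma_j$ are then independent, with $\mathbb P(\sigma_j\le x)\ge\varphi((1-\varepsilon)x)$. Since $\psi^{-r}$ is convex, the mean number of good exits is at least

$$\varepsilon\,\nu^L\,c_L\bigl((1-\varepsilon)^2t\bigr), \tag{11}$$

where $c_L(x)$ is the covering probability with $x$ in place of $t$.

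By Lemma 2, some $L_0$ has $\nu^{L_0}c_{L_0}(t)>\kappa_1^{L_0}$. By continuity, this persists at $(1-\varepsilon)^2t$ for a small $\varepsilon$. By supermultiplicativity, (11) exceeds $\kappa_1^L$ for a large multiple $L$ of $L_0$. Monotone convergence allows a finite $D$, and for finite $D$ the mean converges as $n\to\infty$. This proves the claim.

*Step 2: ideal trees.* Put $g=\lceil\log_{\kappa_1}n/(2L)\rceil$. An *ideal tree* has $g$ generations of blocks, with a new block hanging from every marked exit before the last generation. Its expected number of stubs is $O(\nu_n^{gL})$. This is at most $n^{1-2c}$ for some $c\in(0,1/4)$, because $\kappa_1>\sqrt\nu$.

A *good leaf* is a good exit of generation $g$ that is reached through good exits only. These leaves form generation $g$ of a branching process with bounded offspring and mean $\mu+o(1)$. By the second moment method, there are at least $n^{1/2+c'}$ of them with probability bounded away from zero, for some $c'>0$.

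*Step 3: one trial.* Fix $w,w'$ and reveal the edges that decide whether they are wide. Suppose that both are. If the two searches share a node, we are done. Otherwise they supply unmatched stubs $a_1,\dots,a_K$ and $a'_1,\dots,a'_K$. We run $K$ trials in turn. Trial $i$ is skipped if $a_i$ or $a_i'$ is already matched.

The trial tries to realize in $G$ two independent ideal trees, hanging from $a_i$ and $a'_i$. To follow an unmatched stub, we draw a uniform stub among all $N$. This draw supplies the degree in the ideal tree.

- If the drawn stub is unavailable, we redraw uniformly among the available stubs.
- If we had to redraw, or if the partner's owner was seen before, we end this branch in $G$. The ideal tree continues with independent draws.
- Otherwise, the stubs of the new node inherit their marks and indices from the ideal tree.

A branch also ends if its stub is matched before its turn. In a final round, we reveal the partners of all realized marked exits in the last generation of the first tree. We abort the trial once it has revealed $\lfloor n^{1-c}\rfloor$ edges. All partners are uniform, and no decision depends on an index.

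With probability bounded away from zero, the two ideal trees have fewer than $n^{1-c}$ stubs in total, and each has at least $n^{1/2+c'}$ good leaves. Condition on such trees, including their degrees, marks and indices. The draws remain independent, each uniform within its degree class.

Each usable class has $\Theta(n)$ nodes. Hence the node drawn for a given usable vertex was seen before the trial, or is hit by another draw or redraw, with probability $O(Kn^{-c})$. The same bound holds for a hit on either starting stub. The $g$ blocks above a leaf have $O(\log n)$ vertices.

By Markov's inequality, whp each tree therefore has $x=\lceil\sqrt n\ln n\rceil$ good leaves with the following property. Before the final round, all usable vertices of their $g$ blocks are realized, and the leaf and all unmarked exits of those blocks are unmatched. Call these unmarked exits the *witnesses* of the leaf.

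The final round matches a pair of these leaves, one from each tree, with probability at least $1-e^{-x^2/(2N)}\to1$. The expected number of such matched pairs that also lose a witness in this round is $O((x^2/n)\,n^{-c}\log n)=o(1)$.

Thus, given the past, a trial that is not skipped *succeeds* with probability at least some constant $c_0>0$. Success means that it joins two good leaves whose witnesses are all unmatched.

*Step 4: all trials.* For each successful trial, select one joined pair. Wop at least $c_0K/2$ trials succeed or are skipped.

The trials reveal at most $Kn^{1-c}$ edges. Each hits a starting stub of a later trial, or a selected witness of an earlier trial, with conditional probability $O(K\log n/n)$. Wop there are fewer than $\ln n$ such hits. Each affects at most one trial, so some selected pair keeps all its witnesses.

Let $P$ be the set of all revealed edges. Then $|P|=o(n)$. Give fresh indices to the free stubs that have none. Given $P$, the free indices are independent and uniform, so Lemma 1 applies. We use it with a tolerance $\varepsilon'$ much smaller than $\varepsilon t/(L\nu^{2L})$.

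Let $v$ be a block vertex on the path through the surviving pair. Start from (5) at the witness supplied by (10), and apply Lemma 1(b) at most $2L$ times. Since $\psi$ is increasing and $\nu$-Lipschitz,

$$\theta(v)\le(1-\varepsilon)t+2L\nu^{2L}\varepsilon'<t-\varepsilon'\le\theta_{\rm end}.$$

Hence $v\in S$, and $d_S(w,w')\le2\rho+2gL+1$. This conclusion concerns only $G$ and the seed, so we may take a union bound over all pairs $w,w'$. ∎

#### 6) Proof of Theorem 1

Lemma 3 gives the lower bounds. For the upper bounds, let $w(u)$ be the ancestor $\rho+1$ generations above $u\in S$, or the seed if there is no such ancestor. The path count gives $|B(o,\rho+1)|=o(n)$ whp. By (1), we then have $B(w(u),\rho)\subseteq S$ for every $u\in S$. Lemma 4 yields

$$d_S(u,v)\le\log_{\kappa_1}n+O(\rho)\quad\text{whenever } w(u) \text{ and } w(v) \text{ are wide}. \tag{12}$$

Apply Lemma 1 with $P=\emptyset$. By (c), a node with a descendant in $S$ that lies $\rho+1$ generations below it has $\theta\le\max(n^{\delta-1},t^\varepsilon_{\rho+1})$. By (a), there are at most $ne^{-\Omega(\rho)}$ such nodes. Each one that is not wide has fewer than $K$ descendants in that generation. So $w(u)$ is wide for all but $o(n)$ nodes $u\in S$. Letting $\kappa_1\uparrow\kappa$ gives the typical distance.

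Since $f<f_{\max}$, the facts of Section V.A give $H=(1+o(1))\log_\nu n$. By (1), all distances in $G[S]$ are $O(\log n)$. The exceptional pairs therefore do not affect the average.

Finally, suppose that all degrees are at least three. While the queue of a search from $w$ has fewer than $K$ stubs, each of its first $2K$ steps fails to find a new node with probability $O(K/n)$. Two such failures have probability $O(K^4/n^2)$, so whp they occur for no $w$.

With at most one failure, the queue reaches $K$ stubs within $2K$ steps. Until then, generation $i$ has at least $2^i$ stubs, so this happens at depth $O(\log K)<\rho$. All nodes are therefore wide, and (12) bounds the diameter. ∎

#### 7) How the stretch depends on $f$ and $p_k$

Let $\beta=\sup\{c\in[0,1]:\langle k^{2+c}\rangle<\infty\}$. For $p_k\asymp k^{-\tau}$ with $\tau>3$, we have $\beta=\min(1,\tau-3)$.

**Corollary 1.** *The function $\Lambda$ is nonincreasing, and*

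$$\lim_{f\to0}\Lambda(f)=\frac{2}{2-\beta},\qquad \lim_{f\to f_{\max}}\Lambda(f)=1 .$$

*If $\beta>0$, then $\Lambda(f)>1$ for every $f<f_{\max}$.*

*Proof.* Covering probabilities increase with $t$, so monotonicity follows from Lemma 2. As $f\to f_{\max}$, each $b_r$ tends to $\varphi(t_{\max})>0$. Hence $F(1)\to1$, and $F(z)\ge zF(1)$ for $z\ge1$ gives $\zeta\to1$.

If $0<c<\beta$, then $\varphi(x)\le Cx^c$, so $b_r\le Ct^c\lambda^{-cr}$. It follows that $F(1)<1$ and that $F$ is finite beyond $1$. Thus $\zeta>1$. As $f\to0$ we have $\lambda\to\nu$, so $F(z)\to0$ for every $z<\nu^{c/2}$. Hence $\liminf_{f\to0}\zeta\ge\nu^{\beta/2}$, which is trivial for $\beta=0$.

It remains to show that $\zeta\le\nu^{\beta/2}$. We know this for $\beta=1$. Suppose instead that $\zeta>\nu^{c/2}$ with $\beta<c<1$. Then $u_\infty>0$ and $\sum_r\nu^{cr}\varphi(t\nu^{-r})<\infty$. But $\varphi(x)$ is at least a constant times $\sum_{k\ge2+1/x}k^2p_k$. Exchanging the sums gives $\langle k^{2+c}\rangle<\infty$, a contradiction. ∎

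For random 3-regular graphs, $1-b_r=(1-f)^{2^{-r}/3}$. Evaluating (4) gives the following approximate values.

| $f$ | 0.01 | 0.1 | 0.5 | 0.9 |
|---|---|---|---|---|
| $\Lambda(f)$ | 1.98 | 1.80 | 1.35 | 1.08 |

### C. Arbitrary samples

We now let $S$ be any set of nodes. This includes samples collected by Depth First Search, Forest Fire or random walks, and sets chosen after inspecting all of $G$.

**Theorem 2.** *Suppose that all degrees are at most a constant $\Delta$. For every $\eta\in(0,1)$ there is an $f_0>0$ such that whp the following holds. In every set $S$ of $m$ nodes, with $n^\eta\le m\le f_0n$, at most $m^{2-\eta/4}$ pairs have*

$$d_S(u,v)\le(2-\eta)\log_\nu m .$$

The proof shows that a path in a sparse subgraph, read in a suitable direction, has almost no choices along half of its length. We first control the choices along the other half. Let $M_i(v)$ be the number of paths of length $i$ from $v$ in $G$. For a constant $L\ge1$, put $W(v)=\sum_{i=0}^LM_i(v)\nu^{-i}$.

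**Lemma 5.** *For bounded degrees, there is a constant $C$, independent of $L$, such that whp every path of length at most $2\log_\nu n$ satisfies $\sum_vW(v)\le CL\ln n$, where the sum runs over its nodes.*

*Proof.* The expected number of such paths is at most $n^{3+o(1)}$. It suffices to condition on one of them and obtain failure probability $O(n^{-4})$.

Explore $L$ generations outward from the path. Each followed stub produces at most $\Delta$ new stubs, with conditional mean at most $\nu+o(1)$. Put

$$y_h=A\,\nu^h\ln n\prod_{i<h}\bigl(1+\nu^{-i/3}\bigr).$$

For a large constant $A$, the path itself has at most $y_0$ stubs. Suppose that generation $h$ has at most $y_h$ stubs. By Azuma's inequality, generation $h+1$ has more than $y_{h+1}$ with probability at most $\exp(-\Omega(y_h\nu^{-2h/3}))\le n^{-4}$. The product in $y_h$ is bounded. So the number $Z_h$ of nodes at distance $h\le L$ from the path is at most $C_1\nu^h\ln n$, with $C_1$ independent of $L$.

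The exploration follows $O(\log n)$ stubs. With probability $1-O(n^{-4})$, at most four of them close a cycle. Only $O_L(1)$ paths of length at most $L$ use those edges. The other explored edges form a tree together with the given path. In this tree, a path of length $i$ that starts on the given path is determined by its end and one of two directions. Thus

$$\sum_vM_i(v)\le2\sum_{h\le i}Z_h+O_L(1).$$

Divide by $\nu^i$ and sum over $i\le L$. ∎

*Proof of Theorem 2.* Take a large constant $L$ and put $\varepsilon=1/(4L)$.

*Small sets are sparse.* Let $x\le f_0n$ and $j=\lfloor(1+\varepsilon)x\rfloor+1$. The probability that some $x$ nodes span at least $j$ edges is at most

$$\binom nx2^{\Delta x}\Bigl(\frac{2\Delta x}{n}\Bigr)^{j}\le C_\Delta^x\Bigl(\frac{2\Delta x}{n}\Bigr)^{\max(1,\varepsilon x)}.$$

For small $f_0$, the sum over $x$ tends to $0$. So whp every set of $x\le f_0n$ nodes spans at most $(1+\varepsilon)x$ edges. Assume this and the conclusion of Lemma 5.

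By the fractional form of Hall's theorem, we can give nonnegative weights to the stubs of $G[S]$ with two properties. The two weights on each edge sum to $1$, and the weights at each node sum to at most $1+\varepsilon$. Suppose that a path leaves a node through a stub of weight $\alpha$. Then the stubs through which it can leave the next node have total weight at most $\alpha+\varepsilon$.

*Heavy paths are few.* Call a directed path *heavy* if it always leaves through stubs of weight at least $1/4$. Fix a starting node, and sum the last such weight over all heavy paths of length $i$. This sum is at most $1+\varepsilon$ for $i=1$, and grows by a factor at most $1+4\varepsilon$ per step. Hence, for each $i\le L$, there are at most $4(1+4\varepsilon)^L<11$ heavy paths of length $i$ from a given node.

*Every path is half heavy.* Put $\ell_0=(2-\eta)\log_\nu m$. Cut a path of length at most $\ell_0$ into segments of $L$ edges, the last possibly shorter. In each segment, the initial run of leaving weights at least $1/2$ is heavy. All later leaving weights in the segment are below $1/2+L\varepsilon=3/4$. So the rest of the segment is heavy when read backward.

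Thus, in one of its two directions, the path consists of $q=\lceil\ell_0/L\rceil+1$ heavy runs alternating with $q$ other runs. Each run has between $0$ and $L$ edges, and the other runs have total length at most $\ell_0/2$.

*Counting.* Fix the starting node and the $2q$ lengths. Choose the runs one after another, each uniformly among its options. A heavy run has at most $11$ options. Any other run of length $i$ from $v$ has at most $\nu^iW(v)$.

The nonempty runs of a path start at distinct nodes. By Lemma 5 and the inequality of arithmetic and geometric means, the product of their factors $W(v)$ is at most

$$\bigl(1+CL\ln n/q\bigr)^q\le(C'L^2/\eta)^q,$$

with $C'$ independent of $L$. Each path with this starting node and these lengths is therefore chosen with probability at least $\nu^{-\ell_0/2}(11C'L^2/\eta)^{-q}$. So the number of paths of length at most $\ell_0$ in $G[S]$ is at most

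$$2m\,(L+1)^{2q}\,(11C'L^2/\eta)^q\,\nu^{\ell_0/2}=m^{2-\eta/2+O(\ln(L/\eta)/L)+o(1)}.$$

For large $L$, this is at most $m^{2-\eta/4}$. ∎

## VI. Correcting for distance bias

Although distances in the sample are biased, the depth $H$ of the search gives a consistent estimate.

**Corollary 2.** *Condition on the seed lying in the giant. Suppose that either*

*(i) $m=\lfloor fn\rfloor$ with $0<f<f_{\max}$, or*

*(ii) the degrees are bounded, $m=o(n)$, and $m=n^{a+o(1)}$ with $0<a\le1$.*

*Then the estimator*

$$\widehat d=H\,\frac{\ln n}{\ln m}$$

*satisfies $\widehat d/\log_\nu n\to1$ in probability. In case (ii), the typical distance, average distance and diameter of the BFS sample are all $(2a+o(1))\log_\nu n$ whp.*

*Proof.* Case (i) follows from Section V.A. In case (ii), the path count gives $H\ge(1-o(1))\log_\nu m$.

For the reverse inequality, condition on the search up to the completion of $S$. Fix $\eta>0$ and put $r=\max(0,\lfloor\log_\nu(n^{1-\eta}/m)\rfloor)$. By the path count, whp only $o(n)$ nodes lie within distance $r$ of $S$. By (1), they include $B(o,H-1+r)$. But whp $B(o,(1+\eta)\log_\nu n)$ contains most of the giant. Hence $H\le\log_\nu m+2\eta\log_\nu n+2$.

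The last statement now follows from (1) and Theorem 2. ∎

*Practical recommendations.* Path lengths measured inside a BFS sample should not be reported as those of the network. In $RG(p_k)$ with bounded degrees, they are too short for samples of size $n^a$ with $a<1/2$. They are too long for $a>1/2$, and remain too long at every fixed coverage below $f_{\max}$. By Theorem 2, switching to another crawler cannot remove this excess at small coverage. When $n$ is known, the depth of the search is the better statistic.

## VII. Conclusion and Future Directions

We determined the distance bias of BFS in $RG(p_k)$ with finite degree variance, at every fixed coverage below the size of the giant. We also showed that, for bounded degrees, the doubling of distances at small coverage is unavoidable for any sampling technique.

Several questions remain open. We have not treated degrees of infinite variance, or the diameter at fixed coverage when nodes of degree one or two are present. The exact stretch of other traversals is also unknown. By [1] they share the degree bias of BFS, but the covering argument of Section V.B depends on the first-in first-out order.
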